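# Contractive Unitaries Beyond the Clifford Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed unitary placed between two layers of random single-qubit gates can shrink Pauli strings and lower the cost of classical shadow tomography. For strings that fill a block of $k$ qubits, the contractive unitary has shadow norm $\sim1.8^k$, and this base is optimal among Clifford unitaries. For general unitaries the optimum is known only for $k\le7$. We prove that every unitary on the block, for every $k$, has shadow norm at least $(27/16)^k=1.6875^k$. Hence no circuit in this architecture approaches the $1.5^k$ of unrestricted measurements, and none can improve the contractive base by more than a factor $16/15$. The proof interpolates analytically between the operator size distribution and its Bell-basis counterpart. We also show that Clifford unitaries are not always the best contractors. Non-Clifford unitaries beat all of them exponentially, though at small rates, in two settings: a family of qubit strings with identity defects in part of the block, and full-support strings on qudits of any prime dimension $d\ge5$. For full-support qubit strings the exact base, now confined to $[27/16,\,9/5]$, remains open.

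---

Classical shadow tomography predicts many observables from one set of randomized measurements [1]. For a Pauli string of size $k$, the cost scales as $3^k$ with random single-qubit measurements and as $2^k$ with a random Clifford unitary on the support. Wu et al. [2] found that a deterministic circuit does better. They place a *contractive unitary* between two independent layers of random single-qubit Clifford gates, measure in the computational basis, and reach $\sim2\times1.8^k$. This architecture is informationally complete and tolerates a few identity defects in the string. GHZ-basis measurements, which omit the second layer, reach the unrestricted optimum $\sim1.5^k$ for strings that fill the block exactly [3, 4].

How far can a unitary contract operators? Nie, Zhang, Wu and Chen [5] recently solved the Clifford case, where the optimum is $\sim\frac43\times1.8^k$. Using linear and semidefinite certificates, they showed that this optimum holds over the whole unitary group for $k\le7$, and they conjectured that it does for every $k$. For larger blocks, the best previous bound for arbitrary unitaries that we know of is $1.5^k$, which holds for every measurement. It was therefore possible that non-Clifford gates remove the whole exponential cost of the second random layer.

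Our main result excludes this possibility. We then show that non-Clifford gates do give an exponential advantage in two neighboring problems. We neither prove nor refute the conjecture of Ref. [5].

Let the middle unitary $U$ act on a block of $N$ qubits, with no clean ancillas. Write $\tau$ for the normalized trace and $|P|$ for the size of a Pauli string $P$. The matrix
$$
T_U(Q,P)=|\tau(QUPU^\dagger)|^2
$$
is doubly stochastic. The first layer turns a string $O$ of size $k$ into a uniformly random string with the same support. The evolved size distribution and the Pauli weight are therefore
$$
\pi(m)=3^{-k}\!\!\sum_{\operatorname{supp}P=\operatorname{supp}O}\ \sum_{|Q|=m}T_U(Q,P),\qquad w(O)=\sum_m\frac{\pi(m)}{3^m}. \tag{1}
$$
The shadow norm, which is the second moment of the single-shot estimator, is $\|O\|^2=1/w(O)$ for Clifford and non-Clifford $U$ alike [5–7]. If $U$ is drawn at random, independently of the two layers, $w$ is averaged over $U$.

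**Universal Limit on Contraction.** The following bound assumes nothing about the gates, depth or connectivity of $U$.

**Theorem 1.** *Let $U$ be any unitary on $N$ qubits and $O$ a Pauli string of size $k\le N$. For every $0<y\le1$,*
$$
\sum_m\pi(m)\,y^m\le 3^{-k}\left[\frac{(1+y)(1+5y)}{1+3y}\right]^N. \tag{2}
$$
*In particular, for $U$ or for any mixture of unitaries,*
$$
\|O\|^2\ge\left(\frac{27}{16}\right)^{k}\left(\frac9{16}\right)^{N-k}. \tag{3}
$$

The base $27/16$ thus applies to full-support strings, and it survives $o(k)$ identity defects.

The proof uses two descriptions of the same quantity. A *site weight* is a pair $a=(a_0,a_1)\in\mathbb C^2$ that assigns $a_0$ to $I$ and $a_1$ to each of $X,Y,Z$. Define
$$
\|a\|_\infty=\max(|a_0|,|a_1|),\qquad \|a\|_1=|a_0|+3|a_1|,\qquad \tilde a=(a_0-3a_1,\ a_0+a_1).
$$
Given site weights $a^{(1)},\dots,a^{(N)}$, let $a(P)$ be the product of their values on the letters of $P$. Define $\tilde a(P)$ in the same way from the $\tilde a^{(i)}$. For a second collection $b$, set
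$$
G(a,b)=\sum_{P,Q}a(P)\,b(Q)\,T_U(Q,P). \tag{4}
$$

**Lemma 1.** *There is a doubly stochastic matrix $\tilde T_U$ such that, for all $a$ and $b$,*
$$
G(a,b)=4^{-N}\sum_{P,Q}\tilde a(P)\,\tilde b(Q)\,\tilde T_U(Q,P). \tag{5}
$$
*If $U$ is Clifford, with symplectic action $M$ on Pauli labels, then $\tilde T_U$ is the permutation matrix of $P\mapsto MP+\delta$ for some label $\delta$.*

This is Rains's shadow identity [8] applied to the Choi state of $U$. The same two descriptions underlie the finite-size certificates of Ref. [5].

*Proof.* Put $K_a=\sum_Pa(P)\,P\otimes P$ and $\mathcal U=U\otimes U$. Since $\tau(QUPU^\dagger)$ is real,
$$
G(a,b)=4^{-N}\operatorname{Tr}(K_b\,\mathcal U K_a\,\mathcal U^\dagger).
$$
Let $\Psi_I$ be the product of $N$ singlets between the two copies, and let $\Psi_P=(P\otimes1)\Psi_I$. The operator $XX+YY+ZZ$ equals $-3$ on the singlet and $1$ on the triplets, so $K_a\Psi_P=\tilde a(P)\Psi_P$. This gives (5) with $\tilde T_U(Q,P)=|\langle\Psi_Q|\mathcal U|\Psi_P\rangle|^2$.

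For Clifford $U$, conjugation by $\mathcal U$ permutes the operators $P\otimes P$. Then $\mathcal U\Psi_I$ is a joint eigenvector of all of them, so it is proportional to some $\Psi_\delta$. Hence $\mathcal U\Psi_P=(UPU^\dagger\otimes1)\,\mathcal U\Psi_I\propto\Psi_{MP+\delta}$. ∎

Double stochasticity in (4) and in (5) gives two bounds, valid for all complex weights:
$$
|G|\le\prod_i\|a^{(i)}\|_\infty\|b^{(i)}\|_1,\qquad\quad |G|\le\prod_i\tfrac14\|\tilde a^{(i)}\|_1\|\tilde b^{(i)}\|_\infty. \tag{6}
$$
At the physical weights $a=(0,1)$ and $b=(1,\frac13)$, each bound yields only $1.5^k$. The gain comes from moving the weights into the complex plane, as in the Riesz–Thorin theorem. We use one bound on each edge of a strip that contains the physical point.

*Proof of Theorem 1.* Let $\Lambda=(1+3y)/(2y)\ge2$. On the strip $0\le\operatorname{Re}z\le\Lambda-1$, put $u=1+z$ and $v=\Lambda-z$. Choose
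$$
a=\Big(\frac{2-u}{u},\,1\Big)\ \text{ on }\operatorname{supp}O,\qquad a=(1,0)\ \text{ elsewhere},\qquad b=\Big(\frac{2v-1}{v},\,\frac1v\Big)\ \text{ on all sites}.
$$
Since $\operatorname{Re}u\ge1$ and $\operatorname{Re}v\ge1$, the function $g(z)=G(a,b)$ is bounded and holomorphic on the strip. We need one elementary inequality, proved in the Supplementary Material:
$$
\operatorname{Re}\zeta=\Lambda\quad\Longrightarrow\quad\frac{|2\zeta-1|+3}{|\zeta|}\le L:=2+\frac2\Lambda. \tag{7}
$$

On the left edge, $\operatorname{Re}u=1$ and $\operatorname{Re}v=\Lambda$. Then $|2-u|=|u|$, so $\|a\|_\infty=1$ on every site, while (7) gives $\|b\|_1\le L$. The first bound in (6) gives $|g|\le L^N$.

On the right edge, $\operatorname{Re}u=\Lambda$ and $\operatorname{Re}v=1$. The transformed weights are
$$
\tilde a=\Big(\frac{2-4u}{u},\,\frac2u\Big)\ \text{ on }\operatorname{supp}O,\qquad \tilde a=(1,1)\ \text{ elsewhere},\qquad\tilde b=\Big(\frac{2(v-2)}{v},\,2\Big).
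$$
Here $|v-2|=|v|$, so $\|\tilde b\|_\infty=2$. On the support, (7) gives $\|\tilde a\|_1\le2L$. Elsewhere $\|\tilde a\|_1=4\le2L$. The second bound in (6) again gives $|g|\le L^N$.

By the three-lines theorem, $|g(1)|\le L^N$. At $z=1$ we have $a=(0,1)$ on the support and $b=\frac2{1+y}(1,y)$, so
$$
g(1)=\Big(\frac2{1+y}\Big)^N3^k\sum_m\pi(m)\,y^m .
$$
Substituting $L=2(1+5y)/(1+3y)$ proves (2). Setting $y=1/3$ gives $w(O)\le3^{-k}(16/9)^N$. This bound survives averaging over $U$ and is equivalent to (3). ∎

Neither better post-processing nor adaptivity avoids this cost.

**Corollary.** *Suppose each shot uses a middle unitary chosen from the earlier data, before that shot's two layers are drawn. Estimating $\langle O\rangle$ to error $\varepsilon\le1/3$ with probability at least $2/3$, for every state, requires at least $\frac2{81}\varepsilon^{-2}(27/16)^k(9/16)^{N-k}$ shots.*

**Non-Clifford Advantage with Identity Defects.** We now turn to constructions. The contractive unitary works by multiplying about half of all strings by $Z^{\otimes k}$ [2]. More generally, one control site converts any two-sided map $P\mapsto VPW^\dagger$ into an ordinary conjugation at constant cost.

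We state this for any prime local dimension $d$, using generalized Pauli strings. For a nonnegative product weight $a$ that depends only on the support, define
$$
\nu(A)=\sum_Q\frac{|\tau(Q^\dagger A)|^2}{(d+1)^{|Q|}},\qquad S_a(V,W)=\sum_Pa(P)\,\nu(VPW^\dagger).
$$
Both quantities are multiplicative under tensor products. When $a$ is the indicator of a family of supports, $S_a(U,U)$ is the sum of the Pauli weights of all strings in that family.

**Lemma 2.** *For unitaries $V$ and $W$, let $U=|0\rangle\langle0|\otimes V+(1-|0\rangle\langle0|)\otimes W$. Extend $a$ to $a'$ by giving the control site the weight $(0,1)$. Then*
$$
S_{a'}(U,U)\ge\frac{2(d-1)}{d+1}\,S_a(V,W).
$$

*Proof.* Because $\nu$ is a quadratic form, the sum over nonidentity Paulis on the control may be replaced by a sum over any $\tau$-orthonormal basis of traceless operators. Choose a basis containing $E_j=\sqrt d\,|0\rangle\langle j|$ and $E_j^\dagger$ for $1\le j<d$. We have $U(E_j\otimes P)U^\dagger=E_j\otimes VPW^\dagger$ and $\nu(E_j)=1/(d+1)$. The adjoints contribute the same total, since $\nu(A^\dagger)=\nu(A)$. All other terms are nonnegative. ∎

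For a qubit, the pair $(V,W)=(Z,1)$ with weight $(0,1)$ has $S_a=5/3$. Its tensor powers reproduce the $1.8^k$ scaling.

To go further, we allow defects. Split a qubit block into a core $C$ of $n$ sites and a region $H$ of $2m$ sites. Let $\mathcal F_j$ be the set of strings that are nontrivial on all of $C$ and on exactly $j$ sites of $H$, at arbitrary positions. Put
$$
N_j=(9/5)^n\,4^{-m}\,3^j\binom{2m}{j}.
$$

**Theorem 2.** *Let $n>m\ge1$ and $\eta=56/28125$.*

*(i) For every $j$ and every mixture of Clifford middle unitaries on $C\cup H$, some $O\in\mathcal F_j$ has $\|O\|^2\ge N_j$.*

*(ii) There is an explicit non-Clifford circuit with $O(n)$ gates, each on at most four qubits, with the following property. If it is preceded by a uniformly random permutation of $H$, then for some $j$ every $O\in\mathcal F_j$ has*
$$
\|O\|^2\le\tfrac52(2m+1)(1+\eta)^{-m}N_j .
$$

The circuit is built from three-qubit rotations. Let $c=3/5$ and $t=4/5$. Define $R$ and $R'$ by
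$$
\begin{aligned}
R|000\rangle&=c|000\rangle+t|111\rangle, & R|111\rangle&=c|111\rangle-t|000\rangle,\\
R'|100\rangle&=c|100\rangle+t|011\rangle, & R'|011\rangle&=c|011\rangle-t|100\rangle,
\end{aligned}
$$
with all other basis states fixed. Label the qubits $0,1,2$. Give qubit $0$ the weight $(0,1)$, and give qubits $1$ and $2$ the weight $(1,1)$. The Supplementary Material shows that
$$
S_a(RZ_0,\,R')=\frac{20}3(1+\eta). \tag{8}
$$
Without the rotations, the value would be $20/3$.

*Proof of Theorem 2.* Let $a$ be $(0,1)$ on $C$ and $(1,1)$ on $H$. Then $S_a(U,U)=\sum_jS_j$, where $S_j$ is the sum of $w(O)$ over $\mathcal F_j$. Note that $|\mathcal F_j|=N_j\,(5/3)^n4^m$.

For Clifford $U$, the Supplementary Material proves
$$
S_a(U,U)\le(5/3)^n4^m. \tag{9}
$$
The mean of $w$ over $\mathcal F_j$ is therefore at most $1/N_j$, also for mixtures. This is (i).

For (ii), use one core qubit as the control in Lemma 2. Join each of $m$ further core qubits to two qubits of $H$, and use the pair $(RZ_0,R')$ on each triple. Use $(Z,1)$ on the remaining core qubits. Then
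$$
S_a(U,U)\ge\tfrac23\left(\tfrac53\right)^{n-m-1}\left[\tfrac{20}3(1+\eta)\right]^m=\tfrac25(1+\eta)^m\left(\tfrac53\right)^n4^m .
$$
One of the $2m+1$ terms $S_j$ carries at least a fraction $1/(2m+1)$ of this sum. The random permutation makes $w$ constant on $\mathcal F_j$, which gives the claim. ∎

Taking $m=\lfloor\epsilon n\rfloor$, for any fixed $0<\epsilon<1$, gives an advantage exponential in $n$. The separation is one of principle: $\eta\approx0.002$, and the stated bound improves on $N_j$ only when $m$ is several thousand.

**Extension to Qudits.** In higher local dimension, no defects are needed. The two layers are now random single-qudit Clifford gates, and $3^{-m}$ in the Pauli weight becomes $(d+1)^{-m}$ [2, 7].

**Theorem 3.** *Let $d\ge5$ be prime, and put*
$$
b_d=\frac{d}{1+x},\qquad x=\frac1{(d+1)(d^2-1)}.
$$
*For full-support strings on $k$ qudits, every mixture of Clifford middle unitaries has $\|O\|^2\ge b_d^{\,k}$. There are constants $C_d$ and $b_d'<b_d$ such that, for every $k$, some unitary on the $k$ qudits has $\|O\|^2\le C_d\,(b_d')^k$.*

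The formula for $b_d$ gives $1.8$ at $d=2$. The improved unitaries split each qudit approximately into two bits and route the bits to different sites. The proof is in the Supplementary Material.

**Summary and Outlook.** Table I collects the results.

| Observables | Clifford middle unitary | Arbitrary middle unitary |
|---|---|---|
| Full support, qubits | optimal base $9/5$ [2, 5] | optimal base in $[27/16,\ 9/5]$ |
| $\mathcal F_j$, qubits, suitable $j$ | at least $N_j$ | $O(m)\,(1+\eta)^{-m}N_j$ achievable |
| Full support, prime $d\ge5$ | base at least $b_d$ | base below $b_d$ achievable |

*Table I. Shadow norms with two random local layers and no clean ancillas.*

The second random layer costs at least a factor $(9/8)^k$ on full-support qubit strings, relative to the unrestricted scaling $1.5^k$, whatever unitary precedes it. At the same time, Clifford circuits are not universally optimal. A proof of the conjecture of Ref. [5] must use both the qubit dimension and the absence of defects.

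Lemma 2 also gives a finite route to a refutation. Suppose one pair of $n$-qubit unitaries had $S_a(V,W)>(5/3)^n$ for the full-support weight. Its tensor powers would then beat the base $1.8$. Whether such a pair exists is the question left open here.

---

## Supplementary Material

### Proof of inequality (7)

Put $\rho=|\zeta|\ge\Lambda$. Then $|2\zeta-1|=\sqrt{4\rho^2-4\Lambda+1}$. The function
$$
h(\rho)=L\rho-3-\sqrt{4\rho^2-4\Lambda+1}
$$
vanishes at $\rho=\Lambda$. The ratio $4\rho/\sqrt{4\rho^2-4\Lambda+1}$ decreases in $\rho$, and at $\rho=\Lambda$ it equals $2+2/(2\Lambda-1)\le L$. Hence $h'\ge0$, and $h\ge0$ for all $\rho\ge\Lambda$. ∎

### Sample complexity of adaptive protocols

We use the standard $\chi^2$ argument, as in Ref. [4]. Compare $\rho_0=2^{-N}I$ with $\rho_1=2^{-N}(I+3\varepsilon O)$. Condition on the earlier data, and let $\mathsf U$ be the full three-layer circuit of the next shot. The likelihood ratio of the record $(\mathsf U,\mathbf z)$ is $1+3\varepsilon\langle\mathbf z|\mathsf UO\mathsf U^\dagger|\mathbf z\rangle$. Its $\chi^2$ divergence is
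$$
9\varepsilon^2\,\mathbb E\sum_{Q\in\{I,Z\}^N}\tau(Q\,\mathsf UO\mathsf U^\dagger)^2=9\varepsilon^2\,w(O).
$$
Relative entropy is at most $\chi^2$. By the chain rule and Theorem 1, $\mathcal N$ shots therefore produce relative entropy at most $9\varepsilon^2\mathcal N\,3^{-k}(16/9)^N$.

A successful estimator distinguishes the means $0$ and $3\varepsilon$, so the two records have total variation distance at least $1/3$. Pinsker's inequality then requires relative entropy at least $2/9$. This proves the Corollary. ∎

### Bounds for Clifford unitaries

**Counting lemma** (Lemma 5 of Ref. [5] for $d=2$). *A translate of a nondegenerate $2\ell$-dimensional subspace of the symplectic space $\mathbb F_d^{2N}$ contains at most $(d^2-1)^\ell$ full-support labels.*

*Proof.* Let $B$ be a $2\ell\times2N$ basis matrix of the subspace, and let $J$ be the symplectic form, block diagonal over sites. The minor summation formula [9] states that
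$$
\operatorname{Pf}(BJB^{\mathsf T})=\sum_{|I|=2\ell}\operatorname{Pf}(J_I)\det B_I .
$$
The left side is nonzero, and $\operatorname{Pf}(J_I)$ vanishes unless $I$ consists of $\ell$ whole sites. So the projection onto some $\ell$ sites is injective on the subspace and on each translate. A full-support label has at most $(d^2-1)^\ell$ possible projections. ∎

*Proof of (9).* Here $N=n+2m$. We have $S_a(U,U)=G(a,b)$ with $b=(1,\frac13)$. The transformed weights are $\tilde b=(0,\frac43)$, with $\tilde a=(-3,1)$ on $C$ and $\tilde a=(-2,2)$ on $H$. Consequently,
$$
|\tilde a(P)|=4^m\sum_{A\subseteq C}2^{\,n-|A|}\,\mathbf 1[\operatorname{supp}P\subseteq A\cup H].
$$
By Lemma 1, only those $P$ for which $MP+\delta$ has full support contribute to (5). The labels supported in $A\cup H$ form a nondegenerate subspace, and so does their image under $M$. At most $3^{|A|+2m}$ of them therefore contribute. Thus
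$$
S_a(U,U)\le4^{-N}\left(\tfrac43\right)^N4^m\sum_{A\subseteq C}2^{\,n-|A|}\,3^{|A|+2m}=\left(\tfrac53\right)^n4^m.\qquad∎
$$

*Clifford part of Theorem 3.* Put $s=1/(d+1)$ and expand
$$
s^{|Q|}=\sum_{A\supseteq\operatorname{supp}Q}s^{|A|}(1-s)^{k-|A|}.
$$
By the counting lemma, a Clifford unitary maps at most $(d^2-1)^{|A|}$ full-support strings into $A$. Hence
$$
w\le\left[\frac{1-s+s(d^2-1)}{d^2-1}\right]^k=b_d^{-k}.\qquad∎
$$

### Calculation for the three-qubit rotations

Write $\mathrm{Ad}_A(X)=AXA^\dagger$. Let $\mathcal D_\lambda$ act on each site by fixing the identity and multiplying traceless operators by $\lambda$. On one site,
$$
\sum_Qs^{|Q|}\mathrm{Ad}_Q=d\,\mathcal D_s,\qquad s=\frac1{d+1}.
$$
Since $\operatorname{Tr}\mathrm{Ad}_A=|\operatorname{Tr}A|^2$, on $N$ sites we obtain
$$
S_a(V,W)=d^{-N}\operatorname{Tr}\big[\mathcal D_s\,\mathrm{Ad}_V\,\mathcal A\,\mathrm{Ad}_{W^\dagger}\big],\qquad\mathcal A=\sum_Pa(P)\,\mathrm{Ad}_P. \tag{S1}
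$$

For the weight in (8), $\mathcal A$ has eigenvalue $48$ on the identity and $-16$ on $X_0,Y_0,Z_0$. It vanishes on all other strings. For an operator $\sigma$ on qubit $0$, define
$$
[\sigma]=\tau\big((R'\sigma R'^\dagger)^\dagger\,\mathcal D_{1/3}(R\sigma R^\dagger)\big).
$$
Conjugation by $Z_0$ reverses $X_0$ and $Y_0$, so (S1) becomes
$$
S_a(RZ_0,R')=6+2\big([X]+[Y]-[Z]\big). \tag{S2}
$$

Call $\mathbf x-\mathbf x'\in\{0,\pm1\}^3$ the *pattern* of the matrix unit $|\mathbf x\rangle\langle\mathbf x'|$. The map $\mathcal D_{1/3}$ preserves patterns, and different patterns are orthogonal.

With $\sigma^+=|1\rangle\langle0|$, both $R\sigma^+R^\dagger$ and $R'\sigma^+R'^\dagger$ contain the term
$$
\sigma^+\otimes\Big(\frac{1+c}2-\frac{1-c}2Z_1Z_2\Big).
$$
Their remaining terms have patterns $(0,-1,-1)$ and $(0,1,1)$, respectively, and do not contribute. Therefore
$$
[X]+[Y]=4\operatorname{Re}[\sigma^+]=\frac{(1+c)^2}6+\frac{(1-c)^2}{54}=\frac{58}{135}.
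$$

The diagonal parts of $RZ_0R^\dagger$ and $R'Z_0R'^\dagger$ are
$$
Z_0-\frac{t^2}2\big(Z_0\pm Z_1\pm Z_2+Z_0Z_1Z_2\big),
$$
with the upper signs for $R$ and the lower signs for $R'$. Their off-diagonal patterns are $\pm(1,1,1)$ and $\pm(1,-1,-1)$, which again do not contribute. Thus
$$
[Z]=\frac13\Big[\Big(1-\frac{t^2}2\Big)^2-\frac{t^4}2\Big]+\frac{t^4}{108}=\frac{1513}{16875}.
$$
Substituting into (S2) gives $\frac{20}3+\frac{224}{16875}=\frac{20}3(1+\eta)$, which is (8). ∎

### Non-Clifford unitaries for qudits

Put $s=1/(d+1)$ and $r=1/(d^2-1)$, so that $x=rs$. For the full-support weight on two qudits, (S1) reads
$$
\frac{S_a(V,W)}{(d^2-1)^2}=\frac{F(V,W)}{d^2},\qquad F(V,W)=\operatorname{Tr}\big[\mathcal D_s\,\mathrm{Ad}_V\,\mathcal D_{-r}\,\mathrm{Ad}_{W^\dagger}\big].
$$
It suffices to find a pair with $F>(1+x)^2$. Take its tensor powers and apply Lemma 2, leaving one qudit idle when $k$ is even. This proves Theorem 3 with $b_d'=d/\sqrt F$.

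Averaging $\mathrm{Ad}_V$ over permutation matrices with independent random phases removes all off-diagonal operators. By Birkhoff's theorem, it can act on the diagonal operators as any doubly stochastic matrix. Hence, for any doubly stochastic $d^2\times d^2$ matrices $B$ and $B'$, some pair of unitaries satisfies
$$
F(V,W)\ge\operatorname{Tr}[\mathcal D_sB\,\mathcal D_{-r}B'],
$$
where the trace runs over diagonal operators.

To choose $B$ and $B'$, encode each of the $d$ basis letters as two signs $(\alpha,\beta)$. Let $\ell=\lfloor d/4\rfloor$.

1. Assign $\ell$ letters to each of the four sign pairs.
2. If $d\equiv3\pmod4$, assign two more letters to $\alpha=+1$ and $\alpha=-1$, with $\beta$ uniformly random.
3. Assign uniformly random signs to the last letter.

A uniform letter produces uniform signs. Let $\mathcal J$ map a function of the signs to its conditional expectation given the letter. Its adjoint $\mathcal J^*$ is taken with respect to the uniform measures. The functions $\mathcal J\alpha$, $\mathcal J\beta$ and $\mathcal J(\alpha\beta)$ are orthogonal and have mean zero. Their mean squares are $e_1$, $e_2$ and $e_2$, where
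$$
e_1=\frac{d-1}d,\qquad e_2=\frac{4\ell}d .
$$
Thus $\mathcal J^*\mathcal D_\lambda\mathcal J$ is diagonal on $1,\alpha,\beta,\alpha\beta$, with eigenvalues $1,\lambda e_1,\lambda e_2,\lambda e_2$.

On two sites, let $\Pi$ exchange $\beta_1$ and $\beta_2$, and let $\Sigma$ reverse all four signs. The matrices $B=\mathcal J\Pi\mathcal J^*$ and $B'=\mathcal J\Pi\Sigma\mathcal J^*$ are doubly stochastic. Summing over the sixteen monomials in $\alpha_1,\beta_1,\alpha_2,\beta_2$ gives
$$
\begin{aligned}
\operatorname{Tr}[\mathcal D_sB\,\mathcal D_{-r}B']
&=1+2x(e_1^2+e_2^2)-2x(s-r)e_1e_2^2+x^2(e_1^4-2e_1^2e_2^2)\\
&\ge1+2x\big[e_1^2+(1-s)e_2^2\big]-x^2 .
\end{aligned}
$$
This exceeds $(1+x)^2$ whenever $e_1^2+(1-s)e_2^2>1+x$. We check this in three cases.

- For $d=5$, the left side is $88/75$, while $x=1/144$.
- For $d=7$, the left side is $50/49$, while $x=1/384$.
- For $d\ge11$, we have $e_1\ge10/11$, $e_2\ge8/11$ and $s\le1/12$, so the left side exceeds $1.3$.

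This completes the proof of Theorem 3. ∎
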